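# A Sparse Prototype Code Emerges from Unsaturated Softmax Training of Free Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In pretrained networks, classes keep a radius of order one, their variability is aligned with a few class centroids, and the centroids classify almost as well as a trained readout. We derive such a code from the training objective. The setting is unconstrained unit-norm features, $P$ balanced classes, and inverse temperature $\beta\le\ln P$. The label distribution is arbitrary, apart from a bound on its conditional entropy. We prove that outside a set of temperatures of bounded logarithmic length, every near-minimizer of cross-entropy satisfies two identities approximately, in mean square. Each readout is its unit class centroid, and each feature is the normalized posterior mixture of boundedly many unit centroids. The constants do not depend on $P$, the width, or the pattern of confusions. The result covers all local minima at width at least a constant times $\beta$, and a version holds for contrastive learning with latent classes. The exceptional temperatures cannot be removed. However, for every $\beta\le b\ln P$ with $b<1$ fixed, gradient flow from a nearly orthogonal initialization reaches the code in bounded time. Finally, for any frozen representation and outside a similarly bounded set of temperatures, a norm-constrained linear probe aligns with the class centroids that remain after label-free cluster means are subtracted.

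## 1 Introduction

When networks with different architectures, data and objectives develop the same geometry, one expects a common cause. Avidan, Lee and Sompolinsky (2026) report such a geometry in 36 vision, audio and language models. Classes do not collapse to points. The variability relevant to classification lies along the centroid of the true class and those of a few rivals, and it is far from Gaussian. Unit centroids are a good substitute for the trained readout. Their theory predicts accuracy from measurements of this geometry, but does not explain why training produces it.

The corresponding question for neural collapse (Papyan et al., 2020) was answered by treating features as free variables (Mixon et al., 2020). With one-hot labels and unit norms, the minimizers are collapsed classes whose readouts equal their centroids (Graf et al., 2021; Lu and Steinerberger, 2022; Yaras et al., 2022; Koromilas et al., 2026). These solutions have zero radius.

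Less is known when an input has several plausible labels. Mixtures of class vectors appear under symmetric multi-label or mixup distributions (Li et al., 2023; Fisher et al., 2024). Zhao et al. (2024) treat general sparse soft labels at vanishing regularization and reduce the geometry to a semidefinite program, which they solve under symmetry. Vock et al. (2026) identify contrastive minimizers in cases where the entropy lower bound is attained. For quadratic criteria, features linear in the posterior are classical (Otsu, 1975). We know of no earlier result that derives a centroid code from the softmax loss for general label distributions.

We work with free unit-norm features, balanced classes and bounded label entropy. The softmax is *unsaturated*: $\beta\le\ln P$, so one class cannot outweigh $P$ orthogonal competitors. We prove the following.

**The code is a property of the loss:** Outside a set of temperatures of bounded logarithmic length, near-minimizers satisfy

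$$\mathbf w_\mu\approx\hat{\mathbf c}_\mu,\qquad \mathbf x\approx\frac{\sum_\mu p_\mu\hat{\mathbf c}_\mu}{\|\sum_\mu p_\mu\hat{\mathbf c}_\mu\|},$$

where $p$ is the Bayes posterior of the input (Theorem 4.1). Boundedly many terms suffice, and the loss fixes an average of the class radii. A version holds for contrastive training, in which labels are never observed.

**Training finds it early:** For $\beta\le b\ln P$ with $b<1$, gradient flow from nearly orthogonal vectors has this form throughout a window of length of order $\ln P$, except for a bounded amount of time (Theorem 3.2).

**Coarse structure separates readouts from centroids:** Superclasses with entropy comparable to $\beta$ can break the identity $\mathbf w=\hat{\mathbf c}$ at every near-minimizer (Proposition 4.4). For frozen features, and again outside a bounded exceptional set, the correction to the centroid is a label-free subtraction of cluster means (Theorem 6.1).

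## 2 Setup and Notation

Write $\mathrm u(\mathbf v)=\mathbf v/\|\mathbf v\|$, with $\mathrm u(\mathbf 0)$ an arbitrary unit vector. Entropy $H$ and mutual information $I$ are in nats.

**Definition 2.1** (*task*). A task consists of finite-valued random variables $(\xi,y,\zeta)$. The label $y$ is uniform on $\{1,\dots,P\}$. The input $\xi$ and the training target $\zeta$ are independent given $y$. Their posteriors are
$$p_\mu(\xi)=\Pr(y=\mu\mid\xi),\qquad p'_\mu(\zeta)=\Pr(y=\mu\mid\zeta).$$
The task is *supervised* if $\zeta=y$. Otherwise $\zeta$ may be a second view or a caption, as in the latent-class model of Arora et al. (2019).

**Assumption 2.2** (*bounded ambiguity*). $H(y\mid\xi)\le H_0$ and $H(y\mid\zeta)\le H_0$.

For a supervised task, this says only that the Bayes cross-entropy is at most $H_0$. It does not restrict which classes are confused.

**Definition 2.3** (*objective*). Features $\mathbf x(\xi)$ and readouts $\mathbf w(\zeta)$ are free unit vectors in $\mathbb R^N$. Training maximizes
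$$F_\beta(\mathbf x,\mathbf w)=\mathbb E[\mathbf x(\xi)\cdot\mathbf w(\zeta)]-\frac1\beta\mathbb E\ln Z(\xi),\qquad Z(\xi)=\sum_z\Pr(\zeta=z)\,e^{\beta\,\mathbf x(\xi)\cdot\mathbf w(z)}. \tag{1}$$
In a supervised task, the softmax cross-entropy is $L=\ln P-\beta F_\beta$. In general, $-\beta F_\beta$ is the InfoNCE loss with infinitely many negatives (Wang and Isola, 2020).

Let $V(\beta)$ be the supremum of $F_\beta$ over all widths. Allowing vectors in the unit ball does not change $V$, since two extra orthogonal coordinates restore the norms. A pair is *$\delta$-optimal* if $F_\beta\ge V(\beta)-\delta$.

**Definition 2.4** (*prototype code*). Write $\mathbb E_k=\mathbb E[\,\cdot\mid y=k]$. The centroids are $\mathbf c_k=\mathbb E_k\mathbf x$ and $\mathbf d_k=\mathbb E_k\mathbf w$, and $\hat{\mathbf c}_k=\mathrm u(\mathbf c_k)$. The class radius satisfies
$$R_k^2=\frac{\mathbb E_k\|\mathbf x-\mathbf c_k\|^2}{\|\mathbf c_k\|^2}=\|\mathbf c_k\|^{-2}-1 .$$
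A *$\delta$-support* is a set of classes $\mathcal S=\mathcal S(\xi,y)$ with $\mathbb E\sum_{\mu\notin\mathcal S}p_\mu(\xi)\le\delta$. In a supervised task, the *coding error* is
$$\Delta_{\mathcal S}=\mathbb E\|\mathbf w_y-\hat{\mathbf c}_y\|^2+\mathbb E\Big\|\mathbf x-\mathrm u\Big(\sum_{\mu\in\mathcal S}p_\mu\hat{\mathbf c}_\mu\Big)\Big\|^2. \tag{2}$$

The $K$ most probable labels form a $\delta$-support whenever $K\ge e^{H_0/\delta}$. Indeed, every other label has posterior below $1/K$, and Markov's inequality applies to $\ln(1/p_y)$.

## 3 Early Training

We begin with a supervised task started from nearly orthogonal vectors. Let $q_\mu(\xi)$ be the softmax output, and let $\Pi_{\mathbf v}$ project orthogonally to $\mathbf v$. We give each vector a learning rate inversely proportional to its frequency. The gradient flow of $F_\beta$ on the spheres is then
$$\dot{\mathbf x}=\Pi_{\mathbf x}\sum_\mu(p_\mu-q_\mu)\mathbf w_\mu,\qquad \dot{\mathbf w}_\mu=\Pi_{\mathbf w_\mu}P\,\mathbb E[(p_\mu-q_\mu)\mathbf x]. \tag{3}$$

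**Assumption 3.1** (*initialization and temperature*). Fix $a\in(0,1]$ and $b\in(0,1)$. Every input has probability at most $1/P$, and $0<\beta\le b\ln P$. Any two of the initial vectors, features or readouts, have inner product at most $P^{-a}$ in absolute value.

With $n$ inputs, independent uniform initialization satisfies the last condition with probability tending to one if $N\ge6P^{2a}\ln(n+P)$.

**Theorem 3.2** (*emergence under gradient flow*). There is $c=c(a,b)>0$, and for every $\varepsilon>0$ there are $\delta>0$ and $C<\infty$ depending only on $(\varepsilon,H_0)$, with the following property. Under Assumptions 2.2 and 3.1, for $P\ge P_0(a,b,\varepsilon,H_0)$:

(i) For all $t\in[0,c\ln P]$ outside a set of length at most $C$, we have $\Delta_{\mathcal S}\le\varepsilon$ for every $\delta$-support.

(ii) For all $t\in[0,c\ln P]$, every score satisfies $\mathbf x\cdot\mathbf w_\mu\ge-P^{-c}$. For every class $k$, the $j$-th largest of the numbers $\mathbb E_k(\mathbf x\cdot\mathbf w_\mu)^2$ is at most $e^{4t}/j+P^{-c}$.

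Part (ii) shows that at any fixed time each class varies appreciably along only boundedly many readouts. The proof, in Appendix A.1, shows that the terms containing $q$ are negligible in this window. Later, collective modes can grow and those terms can be of order one. The next section describes the minimizers without assuming that they stay small.

## 4 Minimizers of the Loss

**Theorem 4.1** (*sparse prototype code*). For every $\varepsilon>0$ and $H_0<\infty$ there are $\delta>0$ and $C<\infty$ with the following property. Every task satisfying Assumption 2.2 has a set $\mathcal E\subset[1,\ln P]$ with
$$\int_{\mathcal E}\frac{d\beta}{\beta}\le C \tag{4}$$
such that the statements below hold for every $\beta\in[1,\ln P]\setminus\mathcal E$, every $\delta$-optimal pair of any width, and every $\delta$-support $\mathcal S$.

(a) *Supervised training.* If $\zeta=y$, then $\Delta_{\mathcal S}\le\varepsilon$, and
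$$\Big|\,\mathbb E\frac1{\sqrt{1+R_y^2}}-\frac{\ln P-L}{\beta}\Big|\le\varepsilon,\qquad \frac{\ln P-L}{\beta}\ge e^{-2H_0}-\varepsilon . \tag{5}$$

(b) *Contrastive training.* For every task,
$$\mathbb E\Big\|\mathbf x-\mathrm u\Big(\sum_{\mu\in\mathcal S}p_\mu\mathbf d_\mu\Big)\Big\|^2+\mathbb E\Big\|\mathbf w-\mathrm u\Big(\sum_\mu p'_\mu\mathbf c_\mu\Big)\Big\|^2\le\varepsilon .$$

(c) *Shared encoder.* Suppose $\xi$ and $\zeta$ have the same law given $y$. Then (b) holds, with $\mathbf d_\mu=\mathbf c_\mu$, for every pair $\mathbf w=\mathbf x$ that is within $\delta$ of the supremum over shared encoders of all widths.

The interval $[1,\ln P]$ has logarithmic length $\ln\ln P$. The exceptional fraction therefore tends to zero, uniformly over tasks. Near-optimality also holds automatically at local minima of modest width.

**Proposition 4.2** (*local minima*). With $\mathbf x$ and $\mathbf w$ trained separately, every local minimizer of the loss at width $N\ge2$ is $(2\beta+6)/N$-optimal.

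This adapts the random-perturbation argument of Mei et al. (2017). A width of order $\ln P$ thus suffices, so the classes may greatly outnumber the dimensions.

### 4.1 Why most temperatures give the same code

The value $V(\beta)$ is monotone and lies in $[0,1]$. It is therefore almost constant around most points of the logarithmic temperature axis.

We split the features into a coarse part, described by much less than $\beta$ nats, and a remainder that low-information observations cannot predict. The normalizer in (1) cancels any alignment earned by the coarse part. At a higher temperature, the remainder incurs no normalization cost at all.

On a plateau of $V$, the remainder must therefore maximize the bare alignment $\mathbb E[\mathbf x\cdot\mathbf w]$ among all such unpredictable fields. The optimality conditions of this bilinear problem are the two identities in (2). Assumption 2.2 forces the remainder to use the whole unit norm, so the coarse part vanishes.

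The splitting is an energy-increment argument in the style of the regularity lemmas of Frieze and Kannan (1999) and Tao (2006). The full proof is in Appendix A.2.

### 4.2 A solvable model with sparse competition

Fix $d\ge3$ and put $g=2\sqrt{d-1}/d$. Place the classes on a $d$-regular graph whose second adjacency eigenvalue is at most $dg+o(1)$ and which has $o(P)$ cycles of each fixed length. Random regular graphs have these properties with probability tending to one (Friedman, 2008).

An input consists of a uniform oriented edge $(\mu,\nu)$ and an independent confidence $s\in[0,1]$. Its label is $\mu$ with probability $s$ and $\nu$ otherwise. The law of $s$ is fixed and finitely supported, with $\Pr(0<s<1)>0$.

**Proposition 4.3** (*explicit geometry*). Let $\beta\to\infty$ with $\beta\le\ln P$, and take any $o(1)$-optimal pairs. Then $\Delta_{\{\mu,\nu\}}\to0$. For a random edge and a random class, in probability,
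$$\hat{\mathbf c}_\mu\cdot\hat{\mathbf c}_\nu\to g,\qquad \frac1{\sqrt{1+R_k^2}}\to\mathbb E\sqrt{1-2s(1-s)(1-g)}<1 .$$

Here no diverging sequence $\beta\le\ln P$ is exceptional. The radius stays positive, rival centroids stay distinct, and each class lies asymptotically in the span of $d+1$ centroids.

### 4.3 Limits of the theorem

**Proposition 4.4** (*both temperature restrictions are needed*).

(i) Let $B\to\infty$, let $P\ge B^2$ be a multiple of $B$, and set $\beta=2\ln B$. There are supervised tasks with $H_0=\ln2$ for which every sequence of $o(1)$-optimal pairs has $\liminf\mathbb E\|\mathbf w_y-\hat{\mathbf c}_y\|^2>0$.

(ii) For one-hot labels and any $\beta>\ln P$, there is a $(\ln2)/\beta$-optimal pair with $\mathbf w_\mu\cdot\hat{\mathbf c}_\mu=(\ln P)/\beta$ for all $\mu$.

The tasks in (i) have $B$ superclasses. The code fails at the temperature at which the softmax begins to resolve them.

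## 5 Geometry of the Code

We now relate Theorem 4.1(a) to the quantities measured by Avidan et al. (2026).

### 5.1 Sparsity

Each example is approximately a nonnegative combination of $K=\lceil e^{H_0/\delta}\rceil$ unit centroids. Up to normalization, the coefficients depend only on the task. Different solutions may have different centroids, but they use the same ones for the same input.

Sparsity at the level of classes follows when confusions are concentrated. Suppose each class $k$ has a rival set $\mathcal R_k$ such that $\{y\}\cup\mathcal R_y$ is a $\delta$-support. Then the residual $\mathbf x-\mathbf c_y$ is within mean squared distance $\varepsilon$ of the span of the true and rival centroids. This is the form postulated in Assumption 5.3 of Avidan et al., with a small perpendicular term.

### 5.2 Accuracy and non-Gaussian statistics

Let $G_{\mu\nu}=\hat{\mathbf c}_\mu\cdot\hat{\mathbf c}_\nu$ and $\mathbf x^\circ=\mathrm u(\sum_\mu p_\mu\hat{\mathbf c}_\mu)$. All prototype scores $\hat{\mathbf c}_\mu\cdot\mathbf x$ are simultaneously within $\|\mathbf x-\mathbf x^\circ\|$ of
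$$t^\circ_\mu=\hat{\mathbf c}_\mu\cdot\mathbf x^\circ=\frac{(Gp)_\mu}{\sqrt{p^\top Gp}},$$
where the last expression applies when its denominator is nonzero. Put $m=t^\circ_y-\max_{\mu\ne y}t^\circ_\mu$. By Markov's inequality, the prototype accuracy satisfies, for every $\theta>0$,
$$\Pr(m>2\theta)-\varepsilon/\theta^2\le\mathrm{Acc}\le\Pr(m\ge-2\theta)+\varepsilon/\theta^2 .$$
The prediction uses the centroid overlaps and the posteriors, with no fitted parameter.

The code also gives a reason why a Gaussian theory needs a radius correction $R\mapsto\lambda R$. Suppose every class has $\mathbb E_k(1-p_k)=\eta\le1/68$ and $\mathbb E_k\|\mathbf x-\mathbf x^\circ\|^2\le\eta$. Since $\|\mathbf x^\circ-\hat{\mathbf c}_k\|\le4(1-p_k)$, the class variance is at most $34\eta$, and $R_k^2\le68\eta$.

Suppose also that the $K$ rivals used by the Gaussian theory have overlaps at most $g<1$. Each normalized score difference then has mean at least $1-g$ and standard deviation at most $2\lambda R_k$. The predicted error is at most
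$$K\exp\Big(-\frac{(1-g)^2}{544\lambda^2\eta}\Big).$$
The true error is at least the Bayes error, which is at least $\eta/2$. Matching the two requires
$$\lambda^2\ge\frac{(1-g)^2}{544\,\eta\ln(2K/\eta)} .$$
At fixed $K$ and $g$, the correction diverges as ambiguity becomes rare. This agrees in direction with the heavier tails that Avidan et al. observe in more accurate models.

## 6 Prototypes and Linear Readouts on Frozen Features

Avidan et al. ask what a trained linear readout uses beyond the centroids. The same splitting gives an answer for unsaturated probes. Here $\mathbf x(\xi)$ is any fixed representation in the unit ball. A probe has readouts $\|\mathbf w_\mu\|\le1$, free biases $b_\mu$, and logits $\beta(\mathbf x\cdot\mathbf w_\mu+b_\mu)$.

**Theorem 6.1** (*probes are corrected prototypes*). For every $\varepsilon>0$ there are $\delta>0$ and $C<\infty$ with the following property. Every input distribution and representation have a set $\mathcal E\subset[1,\infty)$ satisfying (4). For each $\beta\in[1,\infty)\setminus\mathcal E$ there is a randomized clustering $\omega_0$ of the inputs with $I(\xi;\omega_0)\le\varepsilon\beta$. Neither $\mathcal E$ nor $\omega_0$ depends on the labels.

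For every balanced labeling, put
$$\tilde{\mathbf c}_\mu=\mathbb E_\mu\big[\mathbf x-\mathbb E[\mathbf x\mid\omega_0]\big].$$
Every probe whose cross-entropy $L$ is within $\delta\beta$ of the minimum satisfies
$$\mathbb E\big[\|\tilde{\mathbf c}_y\|\,\|\mathbf w_y-\mathrm u(\tilde{\mathbf c}_y)\|^2\big]\le\varepsilon,\qquad \Big|\frac{\ln P-L}\beta-\mathbb E\|\tilde{\mathbf c}_y\|\Big|\le\varepsilon .$$

The first bound is informative for classes whose corrected centroid is not small. The second shows that such classes become rare when $\beta\gg\ln P$. A related binary result is due to Owen (2007): infinitely imbalanced logistic regression depends on the rare class only through its mean.

## 7 Discussion

In the model studied here, centroid-aligned variability records the ambiguity of the input. The rival directions of an example are its other plausible labels, and their coefficients are its posterior probabilities. One argument covers supervised and contrastive objectives and uses almost nothing about the data. It therefore offers a reason for the code to recur across modalities.

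The scope has four limits.

- Except in Section 6, features are unconstrained. The theory does not produce the large perpendicular residual of real backbones.
- The restriction $\beta\le\ln P$ excludes heads trained until they are confident and calibrated. It does include the nominal parameters of the DINO head, $\beta=10$ and $P=65{,}536$ (Caron et al., 2021), although that head learns from moving targets.
- The constants come from limiting arguments, and we make no numerical claim at $P=1000$.
- The identities hold in mean square and do not guarantee high accuracy, because confusable centroids may nearly coincide.

## A Theoretical Proofs

Define $T\mathbf w=\mathbb E[\mathbf w(\zeta)\mid\xi]$ and $T^*\mathbf x=\mathbb E[\mathbf x(\xi)\mid\zeta]$. By conditional independence,
$$T\mathbf w=\sum_\mu p_\mu\mathbf d_\mu,\qquad T^*\mathbf x=\sum_\mu p'_\mu\mathbf c_\mu .$$

We argue along sequences of tasks and suppress the index. For uniformly bounded quantities, $\mathbf a\approx\mathbf b$ means $\mathbb E\|\mathbf a-\mathbf b\|^2\to0$. Call $\mathbf a$ *nondegenerate* if $\lim_{s\downarrow0}\limsup\Pr(\|\mathbf a\|\le s)=0$. For such $\mathbf a$, the relation $\mathbf a\approx\mathbf b$ implies $\mathrm u(\mathbf a)\approx\mathrm u(\mathbf b)$.

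**Lemma A.0** (*passing to centroids*). Suppose $T\mathbf w$ is nondegenerate, $\mathbf x\approx\mathrm u(T\mathbf w)$, and $\mathcal S$ is an $o(1)$-support. Then $\mathbf x\approx\mathrm u(\sum_{\mu\in\mathcal S}p_\mu\mathbf d_\mu)$. If the task is supervised and $\mathbf w_y\approx\hat{\mathbf c}_y$, then $\Delta_{\mathcal S}\to0$.

*Proof.* Dropping the terms outside $\mathcal S$ changes $T\mathbf w$ by $o(1)$ in mean. In the supervised case, replacing $\mathbf d_\mu=\mathbf w_\mu$ by $\hat{\mathbf c}_\mu$ changes it by at most $\mathbb E\|\mathbf w_y-\hat{\mathbf c}_y\|$ in mean. Now normalize. ∎

### A.1 Gradient flow

*Proof of Theorem 3.2.*

**Overlaps.** Index inputs and classes together by $i$, with vectors $\mathbf v_i$ and probabilities $m_i\le1/P$. Let $\mathcal T$ be the Markov matrix that moves from $\xi$ to $\mu$ with probability $p_\mu(\xi)$, and from $\mu$ to $\xi$ with probability $\Pr(\xi\mid y=\mu)$. Then $m\mathcal T=m$. The flow (3) reads
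$$\dot{\mathbf v}_i=(\mathcal T\mathbf v)_i-\alpha_i\mathbf v_i-\mathbf r_i,\qquad \alpha_i=\mathbf v_i\cdot(\mathcal T\mathbf v)_i\in[-1,1],$$
where $\mathbf r_i$ is the projected term containing $q$. Put $\varrho(t)=\max_i\|\mathbf r_i(t)\|$.

The matrix $\mathcal T-\mathrm{diag}\,\alpha(t)$ has nonnegative off-diagonal entries. Its propagator therefore satisfies $0\le\Psi(t,t')\le e^{(t-t')(I+\mathcal T)}$ entrywise. Write $\Psi=\Psi(t,0)$. By Duhamel's formula,
$$\|\mathbf v_i(t)-(\Psi\mathbf v(0))_i\|\le E(t):=\int_0^te^{2(t-t')}\varrho(t')\,dt' .$$
The row sums of $\Psi$ are at most $e^{2t}$, and $\sum_jm_j\Psi_{jl}\le e^{2t}/P$. Set $\Gamma=\Psi\Psi^\top$. While $E\le1$,
$$\Gamma_{ij}\ge0,\qquad\sum_jm_j\Gamma_{ij}\le\frac{e^{4t}}P,\qquad|\mathbf v_i\cdot\mathbf v_j-\Gamma_{ij}|\le\eta:=3E+e^{4t}P^{-a}. \tag{6}$$
Let $|\phi_j|\le1$ be supported on the inputs or on the classes. Expanding the squared norm of $\sum_jm_j\phi_j(\Psi\mathbf v(0))_j$ gives
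$$\Big\|\sum_jm_j\phi_j\mathbf v_j\Big\|\le E+2e^{2t}P^{-a/2}. \tag{7}$$

**Repulsion.** Suppose $E\le1$ and $\beta\eta\le1$. By (6), $Z(\xi)\ge e^{-1}$. Before projection, $\mathbf r_i$ is a sum of the vectors $m_j\mathbf v_j$ on the opposite side, with weights $e^{\beta\mathbf v_i\cdot\mathbf v_j}/Z$.

Indices with $\Gamma_{ij}\le1/\beta$ have weight at most $e^3<21$, so (7) applies to them. The other indices have total mass at most $\beta e^{4t}/P$ and weight at most $e^{\beta+1}$. With $s=\min(a,1-b)/3$ and $P$ large, we obtain
$$\varrho\le21E+e^{4t}P^{-s}.$$
Since $E'=2E+\varrho$, Grönwall's inequality gives $E\le e^{23t}P^{-s}$.

Take $c=s/46$. For $t\le c\ln P$ this yields $E\le P^{-s/2}$, $\eta\le4P^{-s/2}$ and $\varrho\le22P^{-s/2}$. For large $P$ the two provisional bounds hold strictly, so by continuity they hold on the whole interval.

Part (ii) follows from (6), because $(\mathbf x\cdot\mathbf w_\mu)^2\le\Gamma_{\xi\mu}+\eta$ and $\sum_\mu\Gamma_{\xi\mu}\le e^{4t}$.

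**Alignment.** Put $\mathbf g_i=\Pi_{\mathbf v_i}(\mathcal T\mathbf v)_i$ and $D=\sum_im_i\|\mathbf g_i\|^2$. Then
$$\frac d{dt}\mathbb E[\mathbf x\cdot\mathbf w_y]=\sum_im_i\,\mathbf g_i\cdot(\mathbf g_i-\mathbf r_i)\ge D-2\varrho .$$
Hence $\int_0^{c\ln P}D\,dt\le2$ for large $P$, and $D>\delta$ for a time at most $2/\delta$.

It remains to show that $\Delta_{\mathcal S}\to0$ along any sequence of configurations with $D\to0$, all overlaps at least $-o(1)$, and $\mathcal S$ an $o(1)$-support. This supplies $\delta(\varepsilon,H_0)$ by contradiction.

Since $(\mathcal T\mathbf v)_i=\alpha_i\mathbf v_i+\mathbf g_i$ and $\alpha_i\ge-o(1)$,
$$T\mathbf w\approx\|T\mathbf w\|\,\mathbf x,\qquad\mathbf c_y\approx\|\mathbf c_y\|\,\mathbf w_y .$$
The quantities $p_y$ and $\mathbb E[p_y\mid y]$ are nondegenerate, because their negative logarithms have mean at most $H_0$. As $\|T\mathbf w\|^2\ge p_y^2-o(1)$, the field $T\mathbf w$ is nondegenerate and $\mathbf x\approx\mathrm u(T\mathbf w)$.

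Next, $T\mathbf w\cdot\mathbf w_y\ge p_y-o(1)$ and $\|T\mathbf w\|\le1$, so $(p_y-\mathbf x\cdot\mathbf w_y)_+\approx0$. Since $\|\mathbf c_y\|\ge\mathbb E[\mathbf x\cdot\mathbf w_y\mid y]$, the centroid $\mathbf c_y$ is nondegenerate. Thus $\mathbf w_y\approx\hat{\mathbf c}_y$, and Lemma A.0 applies. ∎

### A.2 Minimizers

Fix a sequence of scales $\gamma\ge1$.

**Definition A.2.1** (*spread field*). A uniformly bounded sequence of vector fields $\mathbf f(\xi)$ is *spread* at scale $\gamma$ if
$$\mathbb E\|\mathbb E[\mathbf f\mid\omega]\|\to0$$
for every sequence of finite-valued variables $\omega$, jointly distributed with $\xi$, such that $I(\xi;\omega)=O(\gamma)$. The definition for fields of $\zeta$ is the same.

**Lemma A.2.2** (*closure*). Spreadness is preserved by direct sums, by $\approx$, by multiplication with uniformly bounded scalar fields, and by $T$ and $T^*$. If $\mathbf f$ is spread and nondegenerate, then $\mathrm u(\mathbf f)$ is spread. If $\gamma=o(\ln P)$, the posterior vectors $p(\xi)$ and $p'(\zeta)$ are spread.

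*Proof.* The first two claims are immediate.

Round a bounded scalar field $\phi$ to a field $\phi_\theta$ on a grid of mesh $\theta$. Appending $\phi_\theta$ to $\omega$ adds $O_\theta(1)$ information, and
$$\mathbb E\|\mathbb E[\phi\mathbf f\mid\omega]\|\le\|\phi_\theta\|_\infty\,\mathbb E\|\mathbb E[\mathbf f\mid\omega,\phi_\theta]\|+O(\theta).$$
Pass to the limit and then let $\theta\to0$.

Given $\omega$ jointly distributed with $\zeta$, make $\xi-\zeta-\omega$ a Markov chain. Then $\mathbb E[T^*\mathbf f\mid\omega]=\mathbb E[\mathbf f\mid\omega]$ and $I(\xi;\omega)\le I(\zeta;\omega)$. This treats $T^*$, and $T$ is symmetric.

For nondegenerate $\mathbf f$, the spread fields $\mathbf f/(\|\mathbf f\|+\theta)$ approximate $\mathrm u(\mathbf f)$ in mean as $\theta\to0$.

Finally, make $y-\xi-\omega$ a Markov chain. Then $r=\mathbb E[p\mid\omega]$ is the law of $y$ given $\omega$. Separating its largest atom from the others gives $\mathrm{KL}(r\,\|\,\mathrm{unif})\ge\|r\|_\infty\ln P-\ln2$. Therefore
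$$\mathbb E\|r\|^2\le\mathbb E\|r\|_\infty\le\frac{I(\xi;\omega)+\ln2}{\ln P}\to0 .$$
The same argument applies to $p'$. ∎

**Lemma A.2.3** (*no normalization cost*). Let $\mathbf f(\xi)$ and $\mathbf g(\zeta)$ take values in the unit ball.

- If $\mathbf f$ is spread, then $F_\gamma(\mathbf f,\mathbf g)\ge\mathbb E[\mathbf f\cdot\mathbf g]-o(1)$ and $\mathbb E\|T^*\mathbf f\|\le V(\gamma)+o(1)$.
- If $\mathbf g$ is spread, then $\mathbb E\|T\mathbf g\|\le V(\gamma)+o(1)$.

*Proof.* Given $\xi$, draw $\omega=z$ with probability $\Pr(\zeta=z)e^{\gamma\mathbf f(\xi)\cdot\mathbf g(z)}/Z(\xi)$. Let $D$ be the mean relative entropy of this law with respect to the law of $\zeta$. Then $I(\xi;\omega)\le D\le2\gamma$, and
$$\gamma^{-1}\mathbb E\ln Z=\mathbb E[\mathbf f(\xi)\cdot\mathbf g(\omega)]-D/\gamma\le\mathbb E\|\mathbb E[\mathbf f\mid\omega]\|\to0 .$$
This proves the first inequality. Choosing $\mathbf g=\mathrm u(T^*\mathbf f)$ proves the second.

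If $\mathbf g$ is spread, apply the first inequality to the spread field $\mathbf f=T\mathbf g/(\|T\mathbf g\|+\theta)$. It satisfies $\mathbb E[\mathbf f\cdot\mathbf g]\ge\mathbb E\|T\mathbf g\|-\theta$. Let $\theta\to0$. ∎

**Lemma A.2.4** (*removing the coarse part*). Let $\beta/\gamma\to\infty$, and let $\mathbf x$ be a unit field. There is a spread field $\mathbf f$ in the unit ball such that
$$\mathbb E\|\mathbf x-\mathbf f\|^2\le1-\mathbb E\|\mathbf f\|^2+o(1) \tag{8}$$
and, uniformly over $\mathbf w$ in the unit ball,
$$F_\beta(\mathbf x,\mathbf w)\le\mathbb E[\mathbf f\cdot\mathbf w]+o(1). \tag{9}$$

*Proof.*

**Step 1: choice of the coarse variable.** Define
$$J_\Lambda(\omega)=\mathbb E\|\mathbb E[\mathbf x\mid\omega]\|^2-I(\xi;\omega)/\Lambda .$$
Its supremum $J^*(\Lambda)$ over finite-valued $\omega$ lies in $[0,1]$. Take $\Lambda=\sqrt{\beta\gamma}$, and choose $\omega_0$ within $1/\Lambda$ of the supremum. Then $I(\xi;\omega_0)\le\Lambda+1=o(\beta)$. Generate $\omega_0$ from $\xi$ alone.

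Put $\bar{\mathbf x}=\mathbb E[\mathbf x\mid\omega_0]$ and $\mathbf v=\mathbf x-\bar{\mathbf x}$. For any further variable $\omega$, Pythagoras' theorem and the chain rule give
$$\mathbb E\|\mathbb E[\mathbf v\mid\omega_0,\omega]\|^2\le J^*(\Lambda)-J_\Lambda(\omega_0)+I(\xi;\omega\mid\omega_0)/\Lambda . \tag{10}$$
The right side tends to zero if $I(\xi;\omega\mid\omega_0)=O(\gamma)$.

**Step 2: the remainder is spread.** Set $\mathbf f_0=\mathbb E[\mathbf v\mid\xi]$. Given $\omega$ with $I(\xi;\omega)=O(\gamma)$, take it independent of $\omega_0$ given $\xi$. Then $I(\xi;\omega\mid\omega_0)\le I(\xi;\omega)$ and $\mathbb E[\mathbf f_0\mid\omega]=\mathbb E[\mathbf v\mid\omega]$. By (10) and Jensen's inequality, $\mathbf f_0$ is spread.

**Step 3: the coarse part earns nothing.** Draw $\zeta^*$ from the law of $\zeta$ given $\omega_0$, independently of $\xi$ given $\omega_0$. It has the law of $\zeta$, and $I(\xi;\zeta^*)\le I(\xi;\omega_0)$. Moreover,
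$$\mathbb E[\mathbf x\cdot\mathbf w(\zeta^*)]=\mathbb E[\bar{\mathbf x}\cdot\mathbf w(\zeta)]=\mathbb E[(\mathbf x-\mathbf f_0)\cdot\mathbf w(\zeta)].$$
The Gibbs variational inequality, applied for each $\xi$, gives $\mathbb E\ln Z\ge\beta\,\mathbb E[\mathbf x\cdot\mathbf w(\zeta^*)]-I(\xi;\zeta^*)$. Hence
$$F_\beta(\mathbf x,\mathbf w)\le\mathbb E[\mathbf f_0\cdot\mathbf w]+I(\xi;\omega_0)/\beta . \tag{11}$$

**Step 4: the two parts are nearly orthogonal pointwise.** Apply (10) to $\omega=\mathrm{sign}(\mathbf v\cdot\bar{\mathbf x})$, which has at most three values. Then
$$\mathbb E|\mathbf v\cdot\bar{\mathbf x}|=\mathbb E\big[\omega\,\bar{\mathbf x}\cdot\mathbb E[\mathbf v\mid\omega_0,\omega]\big]\to0 .$$
Since $\|\mathbf v+\bar{\mathbf x}\|=1$ and $\mathbf x-\mathbf f_0=\mathbb E[\bar{\mathbf x}\mid\xi]$, Jensen's inequality gives
$$\|\mathbf f_0\|^2+\|\mathbf x-\mathbf f_0\|^2\le1+2\,\mathbb E\big[|\mathbf v\cdot\bar{\mathbf x}|\,\big|\,\xi\big].$$
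Thus $\mathbf f=\mathbf f_0/\max(1,\|\mathbf f_0\|)$ satisfies $\mathbf f\approx\mathbf f_0$. The last display gives (8), and (11) gives (9). ∎

**Lemma A.2.5** (*nondegeneracy*). Suppose Assumption 2.2 holds and $\gamma=o(\ln P)$. Then $V(\gamma)\ge e^{-2H_0}-o(1)$. If $\mathbf f$ is spread, lies in the unit ball, and has $\mathbb E\|T^*\mathbf f\|\ge V(\gamma)-o(1)$, then $T^*\mathbf f$ is nondegenerate. The same holds for $T$ and fields of $\zeta$.

*Proof.* Coordinate $y$ of the vector $T^*p(\zeta)$ is at least $p'_y(\zeta)\,\mathbb E[p_y(\xi)\mid y]$. By Jensen's inequality,
$$\mathbb E\ln(1/\|T^*p\|)\le2H_0 .$$
Hence $\mathbb E\|T^*p\|\ge e^{-2H_0}$, and Lemmas A.2.2 and A.2.3 give the bound on $V(\gamma)$.

Fix $\kappa\in(0,1)$ and put $\theta=\kappa^2$. The field $\mathbf f_\theta=\sqrt{1-\theta^2}\,\mathbf f\oplus\theta p$ is spread and lies in the unit ball. By Lemma A.2.3 and the hypothesis,
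$$\mathbb E\big[\|T^*\mathbf f_\theta\|-\|T^*\mathbf f\|\big]\le o(1).$$
The integrand is always at least $-\theta^2$. It is at least $\theta\kappa/2$ on the event where $\|T^*p\|\ge\kappa$ and $\|T^*\mathbf f\|\le\theta\kappa/2$. That event therefore has probability at most $2\kappa+o(1)$. By Markov's inequality,
$$\limsup\Pr\big(\|T^*\mathbf f\|\le\kappa^3/2\big)\le2\kappa+\frac{2H_0}{\ln(1/\kappa)} .$$
Let $\kappa\to0$. For $T$, use $p'$ in place of $p$. ∎

**Proposition A.2.6** (*rigidity on a plateau*). Suppose Assumption 2.2 holds, $\gamma=o(\beta)$, $\beta\le\ln P$, and $V(\gamma)-V(\beta)\to0$. Let $(\mathbf x,\mathbf w)$ be $o(1)$-optimal at $\beta$. Then $\mathbf x$ and $\mathbf w$ are spread at scale $\gamma$, the fields $T\mathbf w$ and $T^*\mathbf x$ are nondegenerate, and
$$\mathbf x\approx\mathrm u(T\mathbf w),\qquad\mathbf w\approx\mathrm u(T^*\mathbf x).$$
Both $\mathbb E[\mathbf x\cdot\mathbf w]$ and $\mathbb E\|T^*\mathbf x\|$ equal $V(\beta)+o(1)$.

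*Proof.* Take $\mathbf f$ from Lemma A.2.4, and write $V=V(\beta)$. By (9) and Lemma A.2.3,
$$V-o(1)\le\mathbb E[\mathbf w\cdot T^*\mathbf f]\le\mathbb E\|T^*\mathbf f\|\le V+o(1). \tag{12}$$
For any $\mathbf a$ and any $\|\mathbf b\|\le1$,
$$\|\mathbf a\|-\mathbf b\cdot\mathbf a\ge\tfrac12\|\mathbf a\|\,\|\mathbf b-\mathrm u(\mathbf a)\|^2 . \tag{13}$$
By Lemma A.2.5, $T^*\mathbf f$ is nondegenerate. So (12) and (13) give $\mathbf w\approx\mathrm u(T^*\mathbf f)$, and $\mathbf w$ is spread by Lemma A.2.2.

Lemma A.2.3 now applies to $\mathbf w$:
$$V-o(1)\le\mathbb E[\mathbf f\cdot T\mathbf w]\le\mathbb E\|T\mathbf w\|\le V+o(1).$$
In the same way, $T\mathbf w$ is nondegenerate and $\mathbf f\approx\mathrm u(T\mathbf w)$. In particular, $\mathbb E\|\mathbf f\|^2\to1$. By (8), $\mathbf x\approx\mathbf f$. All claims follow on replacing $\mathbf f$ by $\mathbf x$. ∎

*Proof of Theorem 4.1.* The quantity $\beta^{-1}\ln Z$ is nondecreasing in $\beta$, so $V$ is nonincreasing. Orthogonal $\mathbf x$ and $\mathbf w$ show that $V\ge0$. Jensen's inequality gives
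$$F_\beta(\mathbf x,\mathbf w)\le\mathbb E\|T\mathbf w-\mathbb E\mathbf w\|\le1 . \tag{14}$$
Therefore, for every $M>1$,
$$\int_0^\infty\big[V(\beta/M)-V(M\beta)\big]\frac{d\beta}\beta\le2\ln M .$$
Let $\mathcal E_M$ consist of those $\beta\in[1,\ln P]$ for which
$$\beta<M,\qquad\text{or}\qquad M\beta>\ln P,\qquad\text{or}\qquad V(\beta/M)-V(M\beta)>1/M .$$
Its logarithmic length is at most $(2M+2)\ln M$.

We claim that the theorem holds with $\mathcal E=\mathcal E_M$ and $\delta=1/M$ for some $M=M(\varepsilon,H_0)$. Otherwise there is a sequence of counterexamples with $M\to\infty$.

For (a) and (b), Proposition A.2.6 applies with $\gamma=\beta/\sqrt M$. Together with Lemma A.0, it shows that the coding errors tend to zero. In a supervised task, $\|T^*\mathbf x\|=\|\mathbf c_y\|=(1+R_y^2)^{-1/2}$. So (5) follows from the same proposition and Lemma A.2.5.

For (c), it suffices to show that shared encoders attain $V(\beta)-o(1)$. Apply Proposition A.2.6 with the scales $(\beta,M\beta)$ in place of $(\gamma,\beta)$. It gives unit fields $\mathbf x'$ and $\mathbf w'$, spread at scale $\beta$, whose centroids satisfy
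$$V(\beta)-o(1)\le\mathbb E[\mathbf c'_y\cdot\mathbf d'_y]\le\max\big(\mathbb E\|\mathbf c'_y\|^2,\ \mathbb E\|\mathbf d'_y\|^2\big).$$
The two terms in the maximum are the alignments of the shared pairs $(\mathbf x',\mathbf x')$ and $(\mathbf w',\mathbf w')$. By Lemma A.2.3, one of these pairs is $o(1)$-optimal at $\beta$. The counterexamples to (c) are then $o(1)$-optimal too, and the argument for (b) excludes them. ∎

### A.3 Local minima

*Proof of Proposition 4.2.* View $F_\beta$ as a concave function of the score matrix $z=\mathbf x\cdot\mathbf w$. Its derivative in direction $h$ is $\ell(h)=\mathbb Eh-\mathbb E_qh$, where $\mathbb E_q$ draws the target from the softmax law given $\xi$. Its second derivative is at least $-\beta\,\mathbb E_qh^2$.

Let $(\mathbf x^*,\mathbf w^*)$ be any unit competitor, with scores $z^*$. Let $A$ map its space to $\mathbb R^N$, with independent $\mathcal N(0,1/N)$ entries. Move along the curves $\mathrm u(\mathbf x+t\mathbf a)$ and $\mathrm u(\mathbf w+t\mathbf b)$, where $\mathbf a=\Pi_{\mathbf x}A\mathbf x^*$ and $\mathbf b=\Pi_{\mathbf w}A\mathbf w^*$. At $t=0$,
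$$z'=\mathbf a\cdot\mathbf w+\mathbf x\cdot\mathbf b,\qquad z''=2\,\mathbf a\cdot\mathbf b-(\|\mathbf a\|^2+\|\mathbf b\|^2)z .$$
We have $\mathbb E_A\|\mathbf a\|^2=\mathbb E_A\|\mathbf b\|^2=1-1/N$ and $\mathbb E_A[\mathbf a\cdot\mathbf b]=z^*(N-2+z^2)/N$. Hence, entrywise,
$$|\mathbb E_Az''-2(z^*-z)|\le6/N,\qquad\mathbb E_A(z')^2\le4/N .$$
Local optimality implies $\ell(z'')\le\beta\,\mathbb E_q(z')^2$. Averaging over $A$ gives $\ell(z^*-z)\le(2\beta+6)/N$. By concavity, $F_\beta(z^*)-F_\beta(z)\le\ell(z^*-z)$. ∎

### A.4 Examples

*Proof of Proposition 4.3.* The function $\psi(r)=\mathbb E\sqrt{1-2s(1-s)(1-r)}$ is continuous, increasing and strictly concave on $[-1,1]$. Apply Cauchy–Schwarz over edges in (14), and then the eigenvalue bound to $\mathbf w-\mathbb E\mathbf w$. For every temperature,
$$F_\beta\le\sqrt{1-\|\mathbb E\mathbf w\|^2}\,\big(\psi(g)+o(1)\big). \tag{15}$$

For a matching construction, use the truncated wave functions familiar from Csóka et al. (2015). With orthonormal vectors $\mathbf e_\nu$, set
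$$\mathbf w_\mu=\mathrm u\Big(\sum_{\nu:\ \mathrm{dist}(\mu,\nu)\le\ell}(d-1)^{-\mathrm{dist}(\mu,\nu)/2}\mathbf e_\nu\Big),\qquad\mathbf x=\mathrm u(T\mathbf w).$$
For fixed $\ell$, almost every edge has a tree neighborhood. The overlap of its endpoints is then
$$\frac{2\ell/\sqrt{d-1}}{1+\ell d/(d-1)},$$
which tends to $g$ as $\ell\to\infty$. Each feature has $O_{d,\ell}(1)$ nonzero scores, so $Z=O_{d,\ell}(1)$ when $\beta\le\ln P$. Thus $V(\beta)\to\psi(g)$ along every diverging sequence $\beta\le\ln P$. Proposition A.2.6 applies with $\gamma=\sqrt\beta$, and Lemma A.0 gives $\Delta_{\{\mu,\nu\}}\to0$.

For $o(1)$-optimal pairs, (15) forces $\mathbb E\mathbf w\to0$. By (14) and the eigenvalue bound,
$$\mathbb E\,\psi(\mathbf w_\mu\cdot\mathbf w_\nu)\ge\psi(g)-o(1),\qquad\mathbb E[\mathbf w_\mu\cdot\mathbf w_\nu]\le g+o(1).$$
Strict concavity and monotonicity give $\mathbf w_\mu\cdot\mathbf w_\nu\to g$ in probability. The same then holds for the unit centroids.

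Finally, $\|\mathbf c_k\|\approx\mathbb E_k[\mathrm u(T\mathbf w)\cdot\mathbf w_k]$. If all edges at $k$ have overlap $g$, averaging over the two orientations shows that the right side equals $\psi(g)$. The limit follows by continuity. ∎

*Proof of Proposition 4.4.* (i) Split the classes into $B$ equal blocks. An input is a pair $(\mu_1,\mu_2)$ of independent uniform classes from a uniform block $j$. The label is either member with probability $1/2$. Put $\rho=1/\sqrt2$.

Take orthonormal vectors $\mathbf e'_j$ and $\mathbf e_\mu$, and set
$$\mathbf w_\mu=\rho(\mathbf e'_j+\mathbf e_\mu),\qquad\mathbf x=\rho\big(\mathbf e'_j+\mathrm u(\mathbf e_{\mu_1}+\mathbf e_{\mu_2})\big).$$
Here $Z\le1+e^{\beta/2}/B+2e^\beta/P\le4$. Thus $V(\beta)\ge(1+\rho)/2-o(1)$.

For a general pair, write $\mathbf x=\bar{\mathbf x}+\tilde{\mathbf x}$ and $\mathbf w=\bar{\mathbf w}+\tilde{\mathbf w}$, where bars denote block means. On fields with zero block means, $T$ and $T^*$ have $L^2$ norm at most $\rho$ in each block. Jensen's inequality over all classes, and over the input's own block, gives
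$$\beta^{-1}\ln Z\ge\mathbf x\cdot\mathbb E\mathbf w,\qquad\beta^{-1}\ln Z\ge\mathbf x\cdot\bar{\mathbf w}-\tfrac12 .$$
Combine these bounds with weights $\rho$ and $1-\rho$, and complete squares:
$$F_\beta\le\frac{1+\rho}2-\frac\rho2\Big(\|\mathbb E\mathbf x\|^2+\|\mathbb E\mathbf w\|^2+\mathrm{Var}(\bar{\mathbf x}-\bar{\mathbf w})\Big)-\frac1{2\rho}\mathbb E\|T^*\tilde{\mathbf x}-\rho\tilde{\mathbf w}\|^2 .$$
Here $\mathrm{Var}$ is the total variance. Hence $o(1)$-optimal pairs have $\mathbb E\mathbf w\to0$ and $\mathbf c_y\approx\rho\,\mathbf w_y+(1-\rho)\bar{\mathbf w}$.

Suppose that $\mathbf w_y\approx\hat{\mathbf c}_y$ along a subsequence. Then $\Pi_{\mathbf w_y}\bar{\mathbf w}\approx0$. We bound the objective separately on two kinds of blocks.

- On blocks with $\|\bar{\mathbf w}\|>1/10$, we have $\mathbf w_y\approx\pm\mathrm u(\bar{\mathbf w})$. Split each such block by the sign of $\mathbf w_\mu\cdot\bar{\mathbf w}$, and resample $y$ uniformly within its part. This changes the alignment by $o(1)$, at a mean relative entropy of at most $\ln(2B)$. By the Gibbs inequality, these blocks contribute at most $1/2$ per unit mass, up to $o(1)$.
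- On the other blocks, the alignment is at most $1/10+\rho$, and $\beta^{-1}\ln Z\ge-o(1)$.

Both $1/2$ and $1/10+\rho$ are smaller than $(1+\rho)/2$. This contradicts near-optimality.

(ii) Put $r=(\ln P)/\beta$. With orthonormal vectors $\mathbf e_\mu$ and $\mathbf e'_\mu$, take $\mathbf x=\mathbf e_y$ and $\mathbf w_\mu=r\,\mathbf e_\mu+\sqrt{1-r^2}\,\mathbf e'_\mu$. Then $L\le\ln2$, and cross-entropy is never negative. ∎

### A.5 Frozen features

*Proof of Theorem 6.1.* The function $J^*(\Lambda)$ from Lemma A.2.4 is nondecreasing, lies in $[0,1]$, and does not involve labels. Let
$$\mathcal E_M=\{\beta\ge1:\ J^*(M\beta)-J^*(\beta/M)>1/M\}.$$
Its logarithmic length is at most $2M\ln M$. For $\beta\notin\mathcal E_M$, choose $\omega_0$ within $1/M$ of $J^*(\beta/M)$. Then
$$I(\xi;\omega_0)\le2\beta/M,\qquad J_{M\beta}(\omega_0)\ge J^*(M\beta)-2/M .$$
Take $\delta=1/M$. As before, it suffices to treat sequences with $M\to\infty$.

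Use (10) with $\Lambda=M\beta$. Step 2 of Lemma A.2.4 shows that $\mathbf f_0$ is spread at scale $\beta$. So is $\tilde{\mathbf c}_y=T^*\mathbf f_0$. Step 3 remains valid with biases, because the resampled label is uniform and the biases cancel. Thus every probe satisfies
$$\frac{\ln P-L}\beta\le\mathbb E[\tilde{\mathbf c}_y\cdot\mathbf w_y]+\frac2M . \tag{16}$$

For the converse, take the spread readouts $\mathbf w_\mu=\tilde{\mathbf c}_\mu/(\|\tilde{\mathbf c}_\mu\|+\theta)$ and optimize the biases. An optimum exists because the loss is coercive in the biases modulo a common shift. Its first-order condition says that a label $y^*$ drawn from the softmax is uniform. Consequently
$$\frac{\ln P-L}\beta=\mathbb E[\mathbf x\cdot\mathbf w_y]-\mathbb E[\mathbf x\cdot\mathbf w_{y^*}]+\frac{I(\xi;y^*)}\beta .$$
The left side is at most $2$ by Jensen's inequality, so $I(\xi;y^*)\le4\beta$. Spreadness of $\mathbf w$ now gives
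$$|\mathbb E[\mathbf x\cdot\mathbf w_{y^*}]|\le\mathbb E\|\mathbb E[\mathbf w_{y^*}\mid\xi]\|\to0,\qquad|\mathbb E[\bar{\mathbf x}\cdot\mathbf w_y]|\le\mathbb E\|\mathbb E[\mathbf w_y\mid\omega_0]\|\to0 .$$
This probe therefore has $(\ln P-L)/\beta\ge\mathbb E\|\tilde{\mathbf c}_y\|-\theta-o(1)$.

Let $\theta\to0$ and compare with (16). Every probe within $\delta\beta$ of the minimum satisfies
$$\mathbb E\|\tilde{\mathbf c}_y\|-o(1)\le\frac{\ln P-L}\beta\le\mathbb E[\tilde{\mathbf c}_y\cdot\mathbf w_y]+o(1).$$
Both claims follow from (13). ∎
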